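\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\h}{\mathsf H}
\newcommand{\X}{\mathfrak X}
\newcommand{\id}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\est}{\mathsf E_n}
\newcommand{\tst}{\mathsf T_n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{When Is Reweighting Enough?\\ Inference with Sobolev Kernels under Covariate Shift}
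\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression is usually adapted to covariate shift by reweighting the source sample. This paper asks whether some choice of weights is minimax optimal for the particular source and target at hand. We consider kernels that generate the Sobolev space $H^s$ on $[0,1]^d$, $s>d/2$, with Gaussian noise of known variance and a known norm bound. For $d\ge2$, nonnegative weights chosen without the labels attain the minimax estimation error of every source--target pair, up to a constant, if and only if $s<3/2$. For $d=1$ they do so for $s<3/2$ and for every integer $s$. For the half-integer Mat\'ern kernels, reweighting is therefore enough exactly in dimension one. If $d\ge2$ and $s>3/2$, there are pairs, depending on the sample size $n$, whose density ratio is at most $2$ and on which every weighting loses a power of $n$. The obstruction lies in the source: if it is a doubling measure, explicit multiscale weights are optimal for all $s$, all $d$ and every target. In each positive case, reweighting also yields optimal confidence balls and goodness-of-fit tests, with no logarithmic loss and even when no density ratio exists.
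\end{abstract}

\section{Introduction}

Under \emph{covariate shift}, labels are observed in a source population, while performance is measured in a target population whose covariates follow a different law. The standard correction, which goes back to \citet{shimodaira}, is to reweight the labelled sample. A large literature compares candidate weights, such as the density ratio, its estimates and its truncations. We study a more basic question: \emph{for a given source and a given target, is there any weighting that makes the method optimal?}

Let $\PP$ and $\QQ$ be the \emph{source} and \emph{target} covariate distributions on $\X=[0,1]^d$. We observe
\begin{equation}\label{eq:model}
Y_i=f_*(X_i)+\varepsilon_i,\qquad X_i\sim\PP,\quad \varepsilon_i\sim N(0,1),\qquad i=1,\dots,n,
\end{equation}
where all the $X_i$ and $\varepsilon_i$ are independent, and $f_*$ lies in the unit ball of a reproducing kernel Hilbert space (RKHS) $\h$. Given weights $w_i\ge0$, weighted kernel ridge regression (KRR) returns
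\begin{equation}\label{eq:krr}
\widehat f_w=\mathop{\rm arg\,min}_{f\in\h}\ \sum_{i=1}^n w_i\{Y_i-f(X_i)\}^2+\|f\|_\h^2 .
\end{equation}
The regularization parameter is absorbed into the weights. \citet{houxia} take $w_i$ proportional to $\min\{\rho(X_i),\tau_n\}$, where $\rho=d\QQ/d\PP$. They build bootstrap confidence balls around $\widehat f_w$ in the norm $\|\cdot\|_\QQ$ of $L^2(\QQ)$, and invert them to test a candidate $f_0$:
\begin{equation}\label{eq:test}
H_0:\|f_*-f_0\|_\QQ=0\qquad\text{against}\qquad H_1:\|f_*-f_0\|_\QQ>0 .
\end{equation}

The usual justification for such weights is minimax optimality over a \emph{class} of shifts \citep{mpw}. That guarantee concerns the hardest pair in the class, whereas an analyst faces one pair, which may be much easier. We therefore compare the best weighting with the best procedure of any kind, separately for each $(\PP,\QQ,n)$. We say that reweighting is \emph{enough} if their errors always agree up to a constant. We decide this for kernels whose RKHS is the Sobolev space $H^s$, which include all Mat\'ern kernels, except when $d=1$ and $s\ge3/2$ is not an integer.

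\begin{center}
\begin{tabular}{lll}
\toprule
Kernel, $s>d/2$ & Source & Best weighting, over all targets\\
\midrule
$s<3/2$ & arbitrary & optimal up to a constant\\
$d=1$, integer $s$ & arbitrary & optimal up to a constant\\
any $d$ and $s$ & doubling & optimal up to a constant\\
$d=2$, $s=3/2$ & arbitrary & can lose $\log n/\log\log n$ in squared error\\
$d\ge2$, $s>3/2$ & arbitrary & can lose a power of $n$\\
\bottomrule
\end{tabular}
\end{center}

We make three contributions. First, in the three positive cases we construct weights for which KRR gives an optimal estimator and an optimal honest confidence ball, and weights for which it gives an optimal test of \eqref{eq:test}. Nothing is assumed about the target, which may be singular with respect to the source. Second, for $s<3/2$ and for doubling sources, both the weights and the minimax rates are explicit. The target selects a tree of dyadic cubes, and the source masses of these cubes set the weights. Third, we prove that in the two negative cases no nonnegative weights chosen without the labels can be optimal, even when $\rho\le2$. Replacing KRR by its bias-corrected version, by gradient flow or by spectral cut-off does not help.

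The failure arises because a weight has two effects. It decides how much an observation counts, and it also sets the local amount of smoothing. If the source is concentrated near a hyperplane, large weights are needed to learn the slope across the hyperplane, and these weights undersmooth the function along it. The slope carries usable information only when $s\ge3/2$. Below that value, the map $f\mapsto|f|$ is bounded on $H^s$, and we use this fact to rule out the conflict for every source. On the line, a hyperplane is a point, and there is nothing to undersmooth.

\subsection{Related work}

{\it Weighted kernel methods.} Learning bounds for importance weighting were given by \citet{cortes}, and \citet{huang} choose weights by matching kernel means. \citet{mpw} prove that, up to logarithms, unweighted KRR is minimax over shifts with bounded density ratio, and truncated weighting is minimax over shifts with a bounded second moment. \citet{gogolashvili} study when importance weighting is needed, and \citet{liu} treat estimated unbounded ratios. Alternatives to weighting by the density ratio include pseudo-labelling \citep{wang} and loss tilting \citep{tilt}. Our starting point is the \emph{regularized transfer coverage} condition of \citet{houxia}, which they verify for truncated ratios under moment assumptions. We treat it as a constraint on arbitrary weights and ask how little variance is compatible with it.

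{\it Optimality for a fixed pair.} \citet{pwx} express the minimax estimation risk over an ellipsoid, for a general design and quadratic loss, through a variational problem over operators. \citet{lei} derive minimax linear estimators under shift in linear models, where unweighted ridge regression can be suboptimal. These estimators change the penalty or the shrinkage operator, so they do not settle what weights alone can do. For Lipschitz and H\"older classes, rates have been described through the source and target masses of small balls \citep{kpotufe,pmw,schmidt,zamolodtchikov}. Theorem~\ref{thm:explicit} is a Sobolev counterpart of those descriptions. To our knowledge, neither the optimality of reweighting for every pair nor a lower bound over all weightings was known for Sobolev kernels.

{\it Tools.} The link between weights and local bandwidths is that of the equivalent kernel of \citet{silverman}. Our tree of cubes is the adaptive partition of \citet{birman}, and the localization of quadratic forms follows the spirit of \citet{fefferman}. The boundedness of $f\mapsto|f|$ is due to \citet{bourdaud} and \citet{oswald}. Critical values that allow for the worst-case bias are classical \citep{donoho,armstrong}. The information-theoretic bounds use the standard arguments of Assouad and Ingster \citep{tsybakov,ingster}.

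\subsection{Notations}

We write $k_x=k(x,\cdot)$, $\kappa^2=\sup_xk(x,x)$ and $a=2s-d>0$. For a finite measure $\mu$ on $\X$, let
\[
\|f\|_\mu^2=\int f^2d\mu,\qquad \mathcal L_\mu=\int k_x\otimes k_x\,d\mu(x),\qquad
\lev_\mu(x)=\langle k_x,(\id+\mathcal L_\mu)^{-1}k_x\rangle_\h .
\]
Equivalently, $\lev_\mu(x)=\sup\{f(x)^2:\|f\|_\h^2+\|f\|_\mu^2\le1\}\le\kappa^2$. We set $\pi=n\PP$, and $w\pi$ is the measure with density $w$ with respect to $\pi$. Dyadic cubes are half-open, except along the upper faces of $\X$, so each generation partitions $\X$. A cube $I$ has side $\ell_I$ and concentric closed dilates $cI$, and $I^*=3I\cap\X$. Constants in $\lesssim$ and $\asymp$ may depend on the kernel and on the fixed parameters of a statement, but not on $n$, $\PP$, $\QQ$ or the weights.

\section{Problem Formulation and Preliminaries}

\subsection{Minimax benchmarks in the target distribution}

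The \emph{estimation radius} of the pair $(\PP,\QQ)$ is
\[
\est=\inf\Big\{r>0:\ \text{some estimator satisfies }\sup_{\|f_*\|_\h\le1}\Pr(\|\widehat f-f_*\|_\QQ>r)\le\tfrac18\Big\}.
\]
For testing we assume $\|f_*-f_0\|_\h\le1$ and subtract $f_0$ from the responses, so that $f_0=0$. The \emph{testing radius} $\tst$ is the infimum of the $r>0$ for which some test of $\|f_*\|_\QQ=0$ against $\|f_*\|_\QQ\ge r$ has both error probabilities at most $1/8$, uniformly over the unit ball. The competing procedures may know $\PP$ and $\QQ$. Comparing constant functions shows that $\est,\tst\gtrsim n^{-1/2}$.

The radius $\est$ is also the benchmark for confidence balls. Suppose that, uniformly in $f_*$, a ball covers $f_*$ with probability at least $15/16$ and has radius at most $r$ with probability at least $15/16$. Using its centre as an estimator gives $r\ge\est$.

\subsection{Sobolev kernels}

Throughout, $s>d/2$ and $\h$ consists of the restrictions to $\X$ of functions in $H^s(\RR^d)$, with an equivalent norm. The Mat\'ern kernel of index $\nu$ has $s=\nu+d/2$. We extend each $f\in\h$ to $\RR^d$ with comparable norm, and use the following known facts.

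\begin{lemma}\label{lem:sobolev}
Let $f\in H^s(\RR^d)$ with $s>d/2$.
\begin{enumerate}
\item[(i)] Let $e_I(f)$ be the error of best uniform approximation of $f$ on $9I$ by polynomials of degree at most $\lfloor s\rfloor$. Summing over all dyadic cubes in $\X$, we have $\sum_I\ell_I^{-a}e_I(f)^2\lesssim\|f\|_{H^s}^2$.
\item[(ii)] If $s<3/2$, then $\|\,|f|\,\|_{H^s}\lesssim\|f\|_{H^s}$.
\item[(iii)] If $d\ge2$, the restriction of $f$ to a hyperplane has $H^{s-1/2}$ norm $\lesssim\|f\|_{H^s}$.
\item[(iv)] If $\|u_j\|_{L^2}\le2^{-js}c_j$ and $\|u_j\|_{H^{2s}}\le2^{js}c_j$ for $j\ge0$, then $\|\sum_ju_j\|_{H^s}^2\lesssim\sum_jc_j^2$.
\end{enumerate}
\end{lemma}

Part (i) is the characterization of $H^s=B^s_{2,2}$ by oscillations \citep[Section 3.5.1]{triebel}, and (iii) is the trace theorem. Part (ii) is from \citet{bourdaud} and \citet{oswald}. Part (iv) follows by summing $|\langle u_i,u_j\rangle_{H^s}|\le\|u_i\|_{H^{2s}}\|u_j\|_{L^2}\le2^{-(j-i)s}c_ic_j$ over $i\le j$.

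\subsection{Weighted kernel ridge regression}

A \emph{weighting rule} is a measurable map from the design $(X_1,\dots,X_n)$ to $[0,\infty)^n$. It may depend on $\PP$, $\QQ$ and $n$ in any way. A function $w:\X\to[0,\infty)$ defines the rule $w_i=w(X_i)$. With $\mathcal T=\sum_iw_ik_{X_i}\otimes k_{X_i}$, the estimator \eqref{eq:krr} is
\begin{equation}\label{eq:linear}
\widehat f_w=\sum_{i=1}^nY_i\psi_i,\qquad \psi_i=w_i\,\varphi(\mathcal T)k_{X_i},\qquad \varphi(z)=\frac1{1+z}.
\end{equation}

\begin{definition}\label{def:enough}
Reweighting is \emph{enough} for a kernel if for every $\alpha\in(0,1)$ there is a constant $C$ with the following property. For all $n$, $\PP$ and $\QQ$, some weighting rule satisfies
\[
\sup_{\|f_*\|_\h\le1}\Pr\big(\|\widehat f_w-f_*\|_\QQ>C\est\big)\le\alpha .
\]
\end{definition}

\section{Inference Procedure}

\subsection{Confidence balls and tests for given weights}

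Let $\mathbf G=(\langle\psi_i,\psi_j\rangle_\QQ)_{i,j\le n}$. The worst-case bias and two measures of the noise are
\[
b=\sup_{\|f\|_\h\le1}\|(\id+\mathcal T)^{-1}f\|_\QQ,\qquad v_p=(\tr\mathbf G^p)^{1/p},\quad p=1,2 .
\]
They depend only on the design, the weights and $\QQ$. Throughout, $p=1$ corresponds to estimation and $p=2$ to testing. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $(\mathbf z^\top\mathbf G\mathbf z)^{1/2}$ for Gaussian multipliers $\mathbf z\sim N(0,\mathbf I_n)$. We use the ball
\begin{equation}\label{eq:ball}
\mathsf{CS}_\alpha=\{f:\|\widehat f_w-f\|_\QQ\le b+q_\alpha\},
\end{equation}
and we reject $H_0$ when
\begin{equation}\label{eq:reject}
\|\widehat f_w\|_\QQ^2-v_1>(1+\sqrt{2/\alpha})\,(b^2+v_2).
\end{equation}

\begin{proposition}[validity for all weights]\label{prop:valid}
Fix a weighting rule and $\|f_*\|_\h\le1$, and condition on the design. The ball \eqref{eq:ball} has coverage at least $1-\alpha$ and radius at most $b+\sqrt{v_1/\alpha}$. The test \eqref{eq:reject} has level $\alpha$. Its power is at least $1-\alpha/2$ if $\|f_*\|_\QQ^2>C_\alpha(b^2+v_2)$.
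\end{proposition}

The task is thus to make $b^2+v_p$ small.

\subsection{Multiscale weights}

Given $\lambda>0$, call a dyadic cube \emph{active} if $\QQ(I)\ell_I^a>\lambda$. There are finitely many active cubes, and the parent of an active cube is active. Define
\begin{equation}\label{eq:weights}
t_I=\frac{\ell_I^{-a}}{n\PP(I^*)}\in(0,\infty],\qquad
w_\lambda=\sum_{I\text{ active}}t_I\mathbf 1_{I^*},\qquad
\Psi_p(\lambda)=\sum_{I\text{ active}}t_I^p ,
\end{equation}
and let $\lambda_p=\inf\{\lambda>0:\Psi_p(\lambda)\le1\}$. Each active cube receives total weight $\ell_I^{-a}$ in expectation, which is the amount KRR needs to resolve a bump of width $\ell_I$. Only masses of cubes enter, so no density ratio is required.

\section{Theoretical Guarantees}

\subsection{When reweighting is optimal}

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{enumerate}
\item[(a)] $s<3/2$.
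\item[(b)] $d=1$ and $s$ is an integer.
\item[(c)] The source is doubling: $\PP(B(x,2r))\le D\,\PP(B(x,r))$ for all $x\in\X$ and $r>0$.
\end{enumerate}
\end{assumption}

Cases (a) and (b) put no restriction on $\PP$, and no case restricts $\QQ$. Case (c) covers densities bounded above and below. It also covers products of Beta densities, which may vanish or blow up at the boundary.

\begin{theorem}[optimal weights]\label{thm:positive}
Suppose Assumption~\ref{ass} holds, and let $\alpha\in(0,1)$. There is a constant $C$, depending only on the kernel, on $\alpha$ and in case (c) on $D$, such that for all $n$, $\PP$ and $\QQ$ there are weight functions $w^{(1)}$ and $w^{(2)}$ with the following properties, uniformly over $\|f_*\|_\h\le1$.
\begin{enumerate}
\item[(1)] With $w^{(1)}$, the ball \eqref{eq:ball} has coverage at least $1-\alpha$, and its radius is at most $C\est$ with probability at least $1-\alpha$. In particular, $\|\widehat f_w-f_*\|_\QQ\le C\est$ with probability at least $1-2\alpha$.
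\item[(2)] With $w^{(2)}$, the test \eqref{eq:reject} has level $\alpha$, and its power is at least $1-\alpha$ whenever $\|f_*\|_\QQ\ge C\tst$.
\end{enumerate}
\end{theorem}

\begin{theorem}[explicit rates and weights]\label{thm:explicit}
For all $s>d/2$ and all pairs, $\est^2\gtrsim\lambda_1$ and $\tst^2\gtrsim\lambda_2$. In cases (a) and (c) of Assumption~\ref{ass},
\[
\est^2\asymp\lambda_1,\qquad\tst^2\asymp\lambda_2,
\]
and Theorem~\ref{thm:positive} holds with $w^{(p)}=w_{C'\lambda_p}$ for a suitable constant $C'$.
\end{theorem}

In case (b), the source must also determine derivatives of $f_*$, which the masses $\PP(I^*)$ do not record. The weights for that case are constructed in Appendix~\ref{app:line}.

\begin{remark}[unknown source]
The criterion $b^2+v_p$ is continuous in $(w_1,\dots,w_n)$ and does not involve $\PP$. Any rule that minimizes it to within $1/n$ inherits the guarantees of Theorem~\ref{thm:positive}. Knowledge of the source is therefore not needed, although we make no claim about the cost of this minimization.
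\end{remark}

\subsection{When every weighting fails}

The lower bound covers more than KRR. In \eqref{eq:linear} we allow any Borel filter $\varphi:[0,\infty)\to[0,\infty)$ such that, for a constant $B$ and all $z\ge0$,
\begin{equation}\label{eq:filter}
z\varphi(z)\le1,\qquad\varphi(z)\le B,\qquad z\{1-z\varphi(z)\}^2\le B .
\end{equation}
This includes KRR, bias-corrected KRR, gradient flow and spectral cut-off. For these, $1-z\varphi(z)$ equals $(1+z)^{-1}$, $(1+z)^{-2}$, $e^{-z}$ and $\mathbf 1\{z<1\}$, respectively. Their tuning parameters are again absorbed into the weights.

\begin{theorem}[failure of all weights]\label{thm:negative}
Let $d\ge2$ and $s\ge3/2$, with $s>d/2$. There is $c=c(s,d)>0$ such that the following holds with
\[
\Gamma_n=n^{c}\ \text{ if }s>3/2,\qquad\Gamma_n=\log n/\log\log n\ \text{ if }s=3/2 .
\]
There are $c_0,C>0$, depending only on the kernel and on $B$, such that for every large $n$ some pair $(\PP,\QQ)$ with $d\QQ/d\PP\le2$ has $\est^2\le C/n$, while every weighting rule and every filter obeying \eqref{eq:filter} satisfy
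\begin{equation}\label{eq:fail}
\sup_{\|f_*\|_\h\le1}\Pr\big(\|\widehat f_w-f_*\|_\QQ^2\ge c_0\Gamma_n/n\big)\ge\tfrac1{25}.
\end{equation}
If no density ratio is required to exist, the pair can be chosen so that one and the same $f_*$ gives \eqref{eq:fail} for all weighting rules.
\end{theorem}

In the last statement the weights may depend on $f_*$, and hence may be tuned on an independent labelled sample. The bound \eqref{eq:fail} also limits confidence balls centred at $\widehat f_w$. If such a ball has coverage $0.99$ uniformly in $f_*$, then for some $f_*$ its squared radius is at least $c_0\Gamma_n/n$ with probability at least $0.02$.

\begin{corollary}[the threshold]\label{cor}
For $d\ge2$, reweighting is enough if and only if $s<3/2$. For the Mat\'ern kernels with $\nu\in\{1/2,3/2,5/2,\dots\}$, it is enough if and only if $d=1$.
\end{corollary}

This follows from Theorems~\ref{thm:positive} and~\ref{thm:negative}. For the stated values of $\nu$, the order $s=\nu+d/2$ is an integer when $d=1$ and is at least $3/2$ when $d\ge2$.

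\subsection{Examples}

{\it Singular targets.} Let $\PP$ be uniform. Suppose $\QQ(B(x,r))\asymp r^m$ for $x\in\operatorname{supp}\QQ$ and $r\le1$, where $0\le m\le d$. The smallest active cubes have side $\ell\asymp\lambda^{1/(a+m)}$, and $\Psi_p(\lambda)\asymp n^{-p}\ell^{-m-2sp}$. Hence
\[
\est^2\asymp n^{-\frac{2s-d+m}{2s+m}},\qquad\tst^2\asymp n^{-\frac{2s-d+m}{2s+m/2}} .
\]
Reweighting attains both rates, although no density ratio exists when $m<d$.

{\it Heavy-tailed density ratios.} Let $\QQ$ be uniform, assume (a) or (c), and suppose $\EE_\PP\rho^{p+1}\lesssim1$. Jensen's inequality gives $\sum_{\ell_I=\ell}\QQ(I)^{p+1}\PP(I)^{-p}\lesssim1$. It follows that $\lambda_p\lesssim n^{-2s/(2s+d/p)}$, which is the rate without shift. Two moments thus suffice for confidence balls, and three for testing. For estimation with two moments, compare \citet{mpw}.

{\it Truncated ratios can be far from the best weights.} Let $\PP$ be uniform. Let $\QQ$ be uniform on a set that fills a fraction $n^{-1/2}$ of each dyadic cube of side $2^{-n}$. The multiscale weights attain $\est^2\asymp n^{-2s/(2s+d)}$. Every truncation of $\rho$ vanishes off that set, so it uses about $\sqrt n$ observations, drawn from $\QQ$. By the lower bound of Theorem~\ref{thm:explicit} for the pair $(\QQ,\QQ)$, its worst-case squared error is $\gtrsim n^{-s/(2s+d)}$ with probability bounded away from zero.

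\section{Discussion}

{\it The remaining kernels.} Our results leave open the case $d=1$ with non-integer $s\ge3/2$ and a source that is not doubling. The construction on the line uses the locality of the integer-order Sobolev norm. The Gaussian kernel is not a Sobolev kernel and is not covered.

{\it Noise and norm bound.} Other known values of the noise level and the norm bound are handled by rescaling the responses and the kernel, and the constants then depend on their ratio. Our balls are conservative in finite samples. Those of \citet{houxia} are asymptotically exact and allow unknown heteroscedastic noise. We have not studied their bootstrap with the weights constructed here.

{\it Scope of the lower bound.} The pairs in Theorem~\ref{thm:negative} depend on $n$, as Definition~\ref{def:enough} permits, and we have not optimized the exponent $c$. The theorem concerns estimation and confidence balls. It does not exclude an optimal test built from an inaccurate weighted fit. Nor does it cover negative weights, or weights computed from the labels used in the fit.

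\begin{thebibliography}{99}\small
\bibitem[Armstrong and Koles\'ar(2018)]{armstrong} T. B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683, 2018.
\bibitem[Birman and Solomyak(1967)]{birman} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sbornik}, 2:295--317, 1967.
\bibitem[Bourdaud and Meyer(1991)]{bourdaud} G. Bourdaud and Y. Meyer. Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.}, 97:351--360, 1991.
\bibitem[Cortes et~al.(2010)]{cortes} C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. \emph{NeurIPS}, 23, 2010.
\bibitem[Donoho(1994)]{donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270, 1994.
\bibitem[Fefferman(1983)]{fefferman} C. Fefferman. The uncertainty principle. \emph{Bull. Amer. Math. Soc.}, 9:129--206, 1983.
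\bibitem[Gogolashvili et~al.(2023)]{gogolashvili} D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020, 2023.
\bibitem[Hou and Xia(2026)]{houxia} Z. Hou and D. Xia. Nonparametric goodness-of-fit testing under covariate shift. arXiv:2608.04860, 2026.
\bibitem[Huang et~al.(2007)]{huang} J. Huang, A. J. Smola, A. Gretton, K. M. Borgwardt and B. Sch\"olkopf. Correcting sample selection bias by unlabeled data. \emph{NeurIPS}, 19:601--608, 2007.
\bibitem[Ingster and Suslina(2003)]{ingster} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem[Kpotufe and Martinet(2018)]{kpotufe} S. Kpotufe and G. Martinet. Marginal singularity, and the benefits of labels in covariate-shift. \emph{COLT}, 2018.
\bibitem[Lei et~al.(2021)]{lei} Q. Lei, W. Hu and J. D. Lee. Near-optimal linear regression under distribution shift. \emph{ICML}, 2021.
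\bibitem[Liu et~al.(2026)]{liu} R.-R. Liu, J. Fan, L. Shi and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
\bibitem[Ma et~al.(2023)]{mpw} C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.}, 51:738--761, 2023.
\bibitem[Oswald(1992)]{oswald} P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. \emph{Comment. Math. Univ. Carolin.}, 33:57--66, 1992.
\bibitem[Pathak et~al.(2022)]{pmw} R. Pathak, C. Ma and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. \emph{ICML}, 2022.
\bibitem[Pathak et~al.(2024)]{pwx} R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.}, 52, 2024.
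\bibitem[Schmidt-Hieber and Zamolodtchikov(2024)]{schmidt} J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli}, 30:1845--1877, 2024.
\bibitem[Shimodaira(2000)]{shimodaira} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference}, 90:227--244, 2000.
\bibitem[Silverman(1984)]{silverman} B. W. Silverman. Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.}, 12:898--916, 1984.
\bibitem[Triebel(1992)]{triebel} H. Triebel. \emph{Theory of Function Spaces II}. Birkh\"auser, 1992.
\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wang(2026)]{wang} K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. \emph{Ann. Statist.}, 54:252--276, 2026.
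\bibitem[Yamamoto and Wainwright(2026)]{tilt} K. Yamamoto and M. J. Wainwright. TILT: target-induced loss tilting under covariate shift. arXiv:2605.14280, 2026.
\bibitem[Zamolodtchikov(2026)]{zamolodtchikov} P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Main Results}

The lemmas stated here are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Proposition~\ref{prop:valid}}

Let $\bar f=\sum_if_*(X_i)\psi_i=f_*-(\id+\mathcal T)^{-1}f_*$. Then $\|\bar f-f_*\|_\QQ\le b$ and $\|\widehat f_w-\bar f\|_\QQ^2=\varepsilon^\top\mathbf G\varepsilon$. This gives the coverage, and Markov's inequality gives $q_\alpha^2\le v_1/\alpha$.

The left side of \eqref{eq:reject} has mean $m=\|\bar f\|_\QQ^2$ and variance
\[
2v_2^2+4\sum_i\langle\bar f,\psi_i\rangle_\QQ^2\le2v_2^2+4v_2m .
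\]
Under $H_0$ we have $m\le b^2$, so the variance is at most $2(b^2+v_2)^2$ and Chebyshev's inequality gives the level. In general $\sqrt m\ge\|f_*\|_\QQ-b$. If $C_\alpha$ is large, the threshold in \eqref{eq:reject} is below $m/2$, and the probability of acceptance is at most $4(2v_2^2+4v_2m)/m^2\le\alpha/2$. \qed

\subsection{Proofs of Theorems~\ref{thm:positive} and~\ref{thm:explicit}}

We show that at each squared accuracy $\lambda$, either good weights exist or every procedure meets an obstruction. Fix $p\in\{1,2\}$, $\lambda>0$, $\eta\in(0,1]$ and $A\ge1$, and consider two statements.
\begin{enumerate}
\item[(W)] There is a bounded measurable $w\ge0$ such that
\[
\|f\|_\QQ^2\le A\lambda(\|f\|_\h^2+\|f\|_{w\pi}^2)\ \ \text{for all }f\in\h,\qquad
w\lev_{w\pi}\le A,\qquad\int w^{p+1}\lev_{w\pi}d\pi\le A\eta .
\]
\item[(O)] There are finitely many $g_j\in\h$ with disjoint supports, and numbers $t_j>0$, such that
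\[
\Big\|\sum_jc_jg_j\Big\|_\h^2\le\sum_jc_j^2\ \ \text{for all }(c_j),\qquad
\|g_j\|_\QQ^2\ge\frac\lambda A,\qquad t_j\|g_j\|_\pi^2\le1,\qquad\sum_jt_j^p\ge\eta .
\]
\end{enumerate}
The first inequality in (W) is the regularized transfer coverage condition of \citet{houxia}, in our normalization. Write $R_1=\est$ and $R_2=\tst$.

\begin{lemma}\label{lem:upper}
If (W) holds and $\eta\le\eta_0(\alpha,A,\kappa)$, then the weights $w(X_i)$ give $b^2+v_p\le6A\lambda$ with probability at least $1-\alpha/2$.
\end{lemma}

\begin{lemma}\label{lem:lower}
If (O) holds and $\eta\le(1+\kappa^2)^{-1}$, then $R_p^2\ge\eta\lambda/(32A)$.
\end{lemma}

\begin{lemma}\label{lem:dyadic}
There are constants $A$ and $C_1$, independent of $\lambda$ and $\eta$, with the following properties. If $\Psi_p(\lambda)>C_1\eta$, then (O) holds. If $\Psi_p(\lambda)\le C_1\eta$ and case (a) or (c) of Assumption~\ref{ass} holds, then (W) holds with $w=w_\lambda$.
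\end{lemma}

\begin{lemma}\label{lem:line}
In case (b) of Assumption~\ref{ass}, there is a constant $A$ such that, for all $\lambda$ and $\eta$, either (W) or (O) holds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Fix a constant $\eta$ small enough for Lemmas~\ref{lem:upper} and~\ref{lem:lower}, and set $\lambda=64AR_p^2/\eta>0$. Lemma~\ref{lem:lower} rules out (O). Hence (W) holds, by Lemma~\ref{lem:dyadic} or Lemma~\ref{lem:line}. Lemma~\ref{lem:upper} then gives $b^2+v_p\lesssim R_p^2$ with probability at least $1-\alpha/2$, and Proposition~\ref{prop:valid} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take $\eta$ as above, with $C_1\eta\le1$ as well. If $\lambda<\lambda_p$, then $\Psi_p(\lambda)>1$, so (O) holds. Lemma~\ref{lem:lower} gives $R_p^2\gtrsim\lambda_p$.

Since $4^s=2^{a+d}$, a cube $I$ that is active at level $4^s\lambda$ has a child $I'$ that is active at level $\lambda$. Moreover $t_{I'}\ge2^at_I$, because $I'^*\subset I^*$. Therefore
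\[
\Psi_p(4^s\lambda)\le2^{-ap}\Psi_p(\lambda).
\]
As $\Psi_p(\lambda)>0$ for $\lambda<1$, this shows that $\lambda_p>0$. It also shows that $\Psi_p(C'\lambda_p)\le C_1\eta$ for a constant $C'$. In cases (a) and (c), the weights $w_{C'\lambda_p}$ thus satisfy (W), and give $b^2+v_p\lesssim\lambda_p\lesssim R_p^2$ with probability at least $1-\alpha/2$. Proposition~\ref{prop:valid} with $\alpha=1/16$ yields $R_p^2\lesssim\lambda_p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:negative}}

Write $d'=d-1$ and $x=(y,u)\in[0,1]^{d'}\times[0,1]$, and let $\|\cdot\|_2$ be the norm of $L^2([0,1]^{d'})$. Put $\gamma=\min\{s,2\}-3/2$ and $\partial_uf=\{f(\cdot,u)-f(\cdot,0)\}/u$.

\begin{lemma}\label{lem:slope}
Let $\Pi_r$ average over a partition of $[0,1]^{d'}$ into cubes of side $r$. For $0<\delta\le\Delta\le r\le1$ and $f\in\h$,
\[
\|\partial_\Delta f-\Pi_r\partial_\delta f\|_2^2\lesssim r^{2\gamma}\log(2r/\delta)\|f\|_\h^2,\qquad
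\|\partial_\Delta f\|_2^2\lesssim\log(2/\Delta)\|f\|_\h^2 .
\]
\end{lemma}

{\it Step 1: the pair.} Let $\beta=(2s-1)/d'>1$, $K=n^{1/(\beta+1)}$ and $\epsilon^2=K/n=K^{-\beta}$. Choose parameters from the table, rounding $L$, $M$ and $N$ up to $d'$-th powers of integers. In the second row, $d'=1$, $\beta=2$ and $K=1/\epsilon$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $L$ & $\Delta$ & $M$ & $N$ & $\theta$\\
\midrule
$s>3/2$ & $n^c$ & $\epsilon L^{s+1}$ & $L^{d'(s+2)/\gamma}$ & $KML^4$ & $L^{-s}$\\
$s=3/2$ & $\log n$ & $\epsilon/\sqrt{\log L}$ & $KL^{-12}$ & $KL^4$ & $L$\\
\bottomrule
\end{tabular}
\end{center}
Set $\delta=\Delta\sqrt{M/K}$, $r=M^{-1/d'}$ and $h=N^{-1/d'}$. If $c$ is small and $n$ is large, then $n/N$ and $n/(KL)$ exceed a positive power of $n$, and
\begin{equation}\label{eq:param}
\delta<\Delta\le r,\quad\delta\le h\le L^{-1/d'},\quad L\delta N^{\beta/2}\to0,\quad
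\Delta^2r^{2\gamma}\log\frac{2r}\delta\lesssim\epsilon^2,\quad\frac{\theta^2\Delta^2}L\asymp\Gamma_n\epsilon^2 .
\end{equation}
Indeed, in the first row, up to fixed powers of $L$, we have $\Delta=K^{-\beta/2}$, $\delta=K^{-(\beta+1)/2}$, $N=K$ and $r=1$, while $\Delta^2r^{2\gamma}\asymp\epsilon^2L^{-2}$. In the second row, $\delta\asymp\Delta L^{-6}$, $h\asymp\epsilon L^{-4}$ and $r\asymp\epsilon L^{12}$.

Let $U_u$ be the uniform distribution on the plane $[0,1]^{d'}\times\{u\}$, and let $U^\circ$ be the point mass at $x^\circ=(1,\dots,1)$. Define
\[
\PP=\tfrac14(U_0+U_\delta)+\tfrac1KU_\Delta+(\tfrac12-\tfrac1K)U^\circ,\qquad
\QQ=\tfrac1K(U_0+U_\delta+U_\Delta)+(1-\tfrac3K)U^\circ .
\]
Then $d\QQ/d\PP\le2$. We call $u=0$ and $u=\delta$ the \emph{near} planes, and $u=\Delta$ the \emph{far} plane. With $\|g\|_*^2=\sum_{u\in\{0,\delta,\Delta\}}\|g(\cdot,u)\|_2^2$,
\begin{equation}\label{eq:star}
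K^{-1}\|g\|_*^2\le\|g\|_\QQ^2\le K^{-1}\|g\|_*^2+g(x^\circ)^2 .
\end{equation}

{\it Step 2: an estimator with squared error $O(1/n)$.} On a near plane, the coefficient of $f_*$ along a unit vector $e\in L^2([0,1]^{d'})$ has the unbiased estimate $(4/n)\sum Y_ie(y_i)$, where the sum is over the observations in that plane. Its variance is $O(1/n)$. By Lemma~\ref{lem:sobolev}(i) and (iii), piecewise polynomials on $\asymp K$ cubes approximate $f_*$ on the plane with squared error $O(K^{-\beta})$. So $f_*(\cdot,0)$ and $f_*(\cdot,\delta)$ are estimated with risk $O(\epsilon^2)$.

For the far plane, write
\[
f_*(\cdot,\Delta)=f_*(\cdot,0)+\Delta\,\Pi_r\partial_\delta f_*+\Delta(\partial_\Delta f_*-\Pi_r\partial_\delta f_*).
\]
The middle term involves $M$ coefficients on each near plane, so it is estimated with risk $O\{(\Delta/\delta)^2M/n\}=O(\epsilon^2)$. The last term has squared norm $O(\epsilon^2)$ by Lemma~\ref{lem:slope} and \eqref{eq:param}. The value $f_*(x^\circ)$ is estimated with risk $O(1/n)$. Since $\epsilon^2/K=1/n$, \eqref{eq:star} and Markov's inequality give $\est^2\lesssim1/n$.

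{\it Step 3: large weights create variance.} Partition $[0,1]^{d'}$ into $N$ \emph{cells} of side $h$, and separately into $L$ congruent cubes $A_j$. By Chernoff's bound, with probability tending to one, the three planes together contain at most $n/N$ observations above each cell, and the far plane contains at most $2n/(KL)$ observations above each $A_j$. Fix such a design and arbitrary weights.

Let $V=\sum_i\|\psi_i\|_*^2$, and let $\mathcal Sg=\varphi(\mathcal T)\mathcal Tg=\sum_ig(X_i)\psi_i$ be the fit to noiseless data. By \eqref{eq:filter}, for all $g\in\h$ and $z\in\RR^n$,
\begin{equation}\label{eq:smoother}
\|\mathcal Sg\|_\h\le\|g\|_\h,\qquad\sum_iw_i(g-\mathcal Sg)(X_i)^2\le B\|g\|_\h^2,\qquad
\Big\|\sum_iz_i\psi_i\Big\|_\h^2\le B\sum_iw_iz_i^2 .
\end{equation}
Call a cell \emph{heavy} if the observations above it in the near planes have total weight at least $C_2h^{-a}$, where $C_2$ is a large constant. Call it \emph{light} otherwise. We claim that the number $H$ of heavy cells satisfies
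\begin{equation}\label{eq:heavy}
H\lesssim nV .
\end{equation}

Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$. For a heavy cell, let $g(y,u)=\phi(y)\chi(u/h)$. Here $\phi$ is a rescaled bump with values in $[0,1]$, equal to $1$ on the cell and supported in its double. Then $\|g\|_\h^2\lesssim h^{-a}$. If $C_2$ is large, \eqref{eq:smoother} shows that $\mathcal Sg\ge1/2$ at some point of a near plane, and that $\|\mathcal Sg\|_\h^2\lesssim h^{-a}$.

Apply Lemma~\ref{lem:sobolev}(i) in dimension $d'$ to the restriction $v$ of $\mathcal Sg$ to that plane, noting that $2(s-1/2)-d'=a$. By the equivalence of norms on polynomials,
\[
\tfrac14\le\sup_{[0,1]^{d'}}v^2\lesssim\tau^{-d'}\|v\|_2^2+\tau^a\|\mathcal Sg\|_\h^2,\qquad0<\tau\le1 .
\]
Taking $\tau$ to be a small multiple of $h$ gives $\|\mathcal Sg\|_*^2\gtrsim1/N$. On the other hand, the Cauchy--Schwarz inequality gives
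\[
\|\mathcal Sg\|_*^2\lesssim\frac nN\sum_{i:\,g(X_i)\ne0}\|\psi_i\|_*^2 .
\]
The supports of these functions $g$ have bounded overlap, so summing over the heavy cells proves \eqref{eq:heavy}.

{\it Step 4: test functions.} Let $\phi_j$ be a rescaled bump supported in $A_j$, with $0\le\phi_j\le1$ and $\int\phi_j\asymp1/L$. Define
\[
f_j(y,u)=c_1\theta\,u\,\zeta(u)\,\phi_j(y),
\]
where the profile $\zeta$ equals $1$ on $[0,\Delta]$ and vanishes at $1$. If $s>3/2$, take $\zeta(u)=\chi(4u)$, so that $\|f_j\|_\h\lesssim c_1\theta L^s=c_1$. If $s=3/2$, take
\[
\zeta(u)=\frac1{m}\sum_{l=m+1}^{2m}\chi(2^lu),\qquad m=\lfloor\tfrac12\log_2(1/\Delta)\rfloor\asymp L .
\]
Lemma~\ref{lem:sobolev}(iv) on $\RR$ gives $\|u\zeta\|_{H^{3/2}}^2\lesssim1/m$, and $\|u\zeta\|_{L^2}^2\lesssim2^{-3m}$. Hence
\[
\|f_j\|_\h^2\lesssim c_1^2\theta^2\big(\|\phi_j\|_{L^2}^2\,m^{-1}+\|\phi_j\|_{H^{3/2}}^2\,2^{-3m}\big)\lesssim c_1^2L^2(L^{-2}+L^22^{-3m})\lesssim c_1^2 .
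\]
In both cases we fix $c_1$ so that $\|f_j\|_\h\le1$.

Consider the average slope $\mathsf D_jg=L\int_{A_j}\partial_\Delta g$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:slope} and $\log(2/\Delta)\lesssim L$,
\begin{equation}\label{eq:D}
\mathsf D_jf_j\asymp\theta,\qquad|\mathsf D_jg|\le\sqrt{2L}\,\|g\|_*/\Delta,\qquad|\mathsf D_jg|\lesssim L\|g\|_\h .
\end{equation}

{\it Step 5: small variance forces large bias.} Suppose $V\le c_2L\epsilon^2$, with $c_2\le1$ to be chosen. Then $nV\le LK$, and $H\lesssim LK$ by \eqref{eq:heavy}. For at least half of the indices $j$, the sum of $\|\psi_i\|_*^2$ over the far observations above $A_j$ is at most $2c_2\epsilon^2$. Fix such a $j$, and any $z\in\RR^n$ with $|z_i|\le|f_j(X_i)|$. We split $\sum_iz_i\psi_i$ over the far observations, the near observations above light cells, and the near observations above heavy cells.

For the far part, the Cauchy--Schwarz inequality and the second bound in \eqref{eq:D} give
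\begin{equation}\label{eq:far}
\Big|\mathsf D_j\sum_{\rm far}z_i\psi_i\Big|\lesssim\frac{\sqrt L}\Delta\cdot\theta\Delta\Big(\frac n{KL}\Big)^{1/2}(c_2\epsilon^2)^{1/2}=\sqrt{c_2}\,\theta .
\end{equation}
The light cells carry total weight at most $C_2Nh^{-a}=C_2N^\beta$. The last bounds in \eqref{eq:smoother} and \eqref{eq:D}, together with \eqref{eq:param}, give
\begin{equation}\label{eq:light}
\Big|\mathsf D_j\sum_{\rm light}z_i\psi_i\Big|\lesssim L\,\theta\delta N^{\beta/2}=o(\theta).
\end{equation}

If $s>3/2$, take $z_i=f_j(X_i)$. The heavy part has at most $Hn/N$ terms, so
\[
\Big|\mathsf D_j\sum_{\rm heavy}z_i\psi_i\Big|\lesssim\frac{\sqrt L}\Delta\cdot\theta\delta\Big(\frac{HnV}N\Big)^{1/2}
\lesssim\theta L^{3/2}\Big(\frac{MK}N\Big)^{1/2}\lesssim\theta L^{-1/2}.
\]

If $s=3/2$, we remove the heavy part instead. Let $\Phi:\RR\to[0,1]$ be smooth and equal to $1$ on the heavy cells, with support of measure $O(Hh)$ and with $|\Phi^{(l)}|\lesssim h^{-l}$ for $l\le2$. Put
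\[
g_j(y,u)=c_1\theta\,u\,\chi(u/h)\,\phi_j(y)\Phi(y).
\]
Then $\|g_j\|_{H^l}^2\lesssim\theta^2Hh^{4-2l}$ for $l=1,2$. Interpolation gives $\|g_j\|_\h^2\lesssim\theta^2Hh\lesssim\theta^2L^{-3}$. By \eqref{eq:smoother} and \eqref{eq:D}, $|\mathsf D_j\mathcal Sg_j|\lesssim\theta L^{-1/2}$. The vector $z_i=(f_j-g_j)(X_i)$ satisfies $|z_i|\le|f_j(X_i)|$ and has no heavy part. So \eqref{eq:far} and \eqref{eq:light} bound $\mathsf D_j\mathcal S(f_j-g_j)$.

In both cases, $|\mathsf D_j\mathcal Sf_j|\le\mathsf D_jf_j/2$ once $c_2$ is small and $n$ is large. By \eqref{eq:D} and \eqref{eq:param},
\[
\|f_j-\mathcal Sf_j\|_*^2\gtrsim\theta^2\Delta^2/L\asymp\Gamma_n\epsilon^2 .
\]

{\it Step 6: conclusion.} Let $f_*=f_j$. Given the design, $Z=\|\widehat f_w-f_j\|_*^2$ has mean $\|f_j-\mathcal Sf_j\|_*^2+V$. Either $V>c_2L\epsilon^2$ or Step 5 applies. So this mean is $\gtrsim\Gamma_n\epsilon^2$ for at least half of the $j$.

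Since $Z$ is the squared norm of a Gaussian element, its conditional variance is at most twice its squared conditional mean. By the Paley--Zygmund inequality, it exceeds half of that mean with conditional probability at least $1/12$. Averaging over $j$ and over the design, we find a fixed $j$ for which $Z\gtrsim\Gamma_n\epsilon^2$ with probability at least $1/24-o(1)$. Together with \eqref{eq:star}, this proves \eqref{eq:fail}.

For the last assertion, move the source mass of the far plane to $x^\circ$. Step 2 used no far observations, so it is unchanged. Step 5 now applies to every $j$, and we may take $f_*=f_1$ for all weights. \qed

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:upper}}

Let $\Sigma=\id+\mathcal L_{w\pi}$ and $z_x=\Sigma^{-1/2}k_x$. Then $\|z_x\|_\h^2=\lev_{w\pi}(x)$ and $\int w\,z\otimes z\,d\pi\preceq\id$. Define
\[
\xi_i=w_iz_{X_i}\otimes z_{X_i},\qquad\bar\xi_i=\xi_i-\EE\xi_i,\qquad\Xi=\sum_i\bar\xi_i,\qquad\Omega=\sum_iw_i\xi_i .
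\]
Note that $\Sigma^{-1/2}(\id+\mathcal T)\Sigma^{-1/2}=\id+\Xi$. We claim that
\begin{equation}\label{eq:moments}
\EE\tr\Xi^{2p}+\EE\tr\Omega^p\le C(A,\kappa)\,\eta .
\end{equation}
For $p=1$, we have $\EE\tr\Omega\le A\eta$ and $\EE\tr\Xi^2\le\int w^2\|z\|^4d\pi\le\kappa^2A\eta$.

For $p=2$, the inequality $2w(x)w(x')\le w(x)^2+w(x')^2$ and symmetry give
\[
\tr(\EE\Omega)^2\le\iint w(x)^3w(x')\langle z_x,z_{x'}\rangle^2d\pi(x)\,d\pi(x')\le\int w^3\|z\|^2d\pi\le A\eta .
\]
Using $w\|z\|^2\le A$, we get $\EE\tr\Omega^2\le A\eta+\int w^4\|z\|^4d\pi\le(A+A^2)\eta$. Next, expand $\Xi^4$ and use $\tr(UVUV)\le\tr(U^2V^2)$ for self-adjoint $U$ and $V$. This gives
\[
\EE\tr\Xi^4\le n\EE\tr\bar\xi_1^4+3\tr(n\EE\bar\xi_1^2)^2 .
\]
The first term is at most $16\int w^4\|z\|^8d\pi\le16\kappa^4A^2\eta$. The second is at most $3\kappa^4A\eta$, because $n\EE\bar\xi_1^2\preceq\kappa^2\EE\Omega$. This proves \eqref{eq:moments}.

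For small $\eta$, Markov's inequality gives $\|\Xi\|\le1/2$ and $\tr\Omega^p\le1$ with probability at least $1-\alpha/2$. On this event, $\Sigma\preceq2(\id+\mathcal T)$ and hence $\mathcal L_\QQ\preceq2A\lambda(\id+\mathcal T)$. It follows that $b^2\le2A\lambda$. For $\mathbf u\in\RR^n$ and $g=\sum_iu_iw_ik_{X_i}$,
\[
\mathbf u^\top\mathbf G\mathbf u=\|(\id+\mathcal T)^{-1}g\|_\QQ^2\le2A\lambda\langle g,(\id+\mathcal T)^{-1}g\rangle_\h\le4A\lambda\Big\|\sum_iu_iw_iz_{X_i}\Big\|_\h^2 .
\]
The Gram matrix of the vectors $w_iz_{X_i}$ has the same nonzero eigenvalues as $\Omega$. Hence $v_p\le4A\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

Decrease the $t_j$ until $\sum_jt_j^p=\eta$, and let $\sigma_j$ be independent random signs.

For $p=1$, take $f_\sigma=\frac12\sum_j\sigma_j\sqrt{t_j}\,g_j$, which lies in the unit ball. Flipping $\sigma_j$ changes the law of the sample by Kullback--Leibler divergence $t_j\|g_j\|_\pi^2/2\le1/2$. By Pinsker's inequality, any guess of $\sigma_j$ is wrong with probability at least $1/4$. Given an estimator $\widehat f$, let $\widehat\sigma_j$ be the sign of $\langle\widehat f,g_j\rangle_\QQ$. Since the supports are disjoint,
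\[
\|\widehat f-f_\sigma\|_\QQ^2\ge\frac{\eta\lambda}{4A}Z,\qquad Z=\frac1\eta\sum_jt_j\mathbf 1\{\widehat\sigma_j\ne\sigma_j\}\in[0,1].
\]
As $\EE Z\ge1/4$, we have $\Pr(Z>1/8)\ge1/7>1/8$, which proves the claim.

For $p=2$, take $f_\sigma=\sum_j\sigma_jt_jg_j$. It lies in the unit ball, and $\|f_\sigma\|_\QQ^2\ge\eta\lambda/A$. Put $u_j=t_j^2\sum_ig_j(X_i)^2$. Given the design, the likelihood ratio of the mixture with respect to $f_*=0$ has second moment $\prod_j\cosh u_j\le\exp(\sum_ju_j^2/2)$. The Kullback--Leibler divergence of the joint laws is therefore at most
\[
\frac12\sum_j\EE u_j^2\le\frac12\sum_jt_j^4\big(\|g_j\|_\pi^4+\kappa^2\|g_j\|_\pi^2\big)\le\frac{(1+\kappa^2)\eta}2\le\frac12 ,
\]
where we used $|g_j|\le\kappa$ and $t_j\le1$. The two error probabilities of any test thus sum to at least $1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:dyadic}}

{\it The obstruction.} Let $\phi_I$ be a rescaled bump with values in $[0,1]$, equal to $1$ on $I$ and supported in $2I$. Set $g_I=c\,\ell_I^{a/2}\phi_I$. If the constant $c\le1$ is small, Lemma~\ref{lem:sobolev}(iv), applied to the sums over each generation, gives $\|\sum c_Ig_I\|_\h^2\le\sum c_I^2$. For active $I$ we have $\|g_I\|_\QQ^2\ge c^2\lambda$ and $\|g_I\|_\pi^2\le1/t_I$. If an active cube has $t_I=\infty$, then $g_I$ alone gives (O). So assume that $t_I<\infty$ for all active cubes.

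Select an active cube $I$ with the largest $t_I$, discard every active $I'$ with $2I'\cap2I\ne\emptyset$, and repeat with the cubes that remain. If the doubles of two cubes meet and their sides differ by a factor of at least $8$, then the triple of the smaller lies in the triple of the larger. A cube $I'$ discarded with $I$ has $t_{I'}\le t_I$, and therefore $\ell_{I'}\ge\ell_I/4$. If $\ell_{I'}\ge8\ell_I$, then $t_{I'}\le(\ell_I/\ell_{I'})^at_I$.

Only boundedly many cubes of each size are discarded with $I$. Together with $I$, they thus contribute at most $C_1t_I^p$ to $\Psi_p(\lambda)$. The selected cubes have disjoint doubles and $\sum t_I^p\ge\Psi_p(\lambda)/C_1$. This gives (O) when $\Psi_p(\lambda)>C_1\eta$.

{\it A local inequality.} We claim that in cases (a) and (c), for each $f\in\h$ there are numbers $e_I$ with $\sum_I\ell_I^{-a}e_I^2\lesssim\|f\|_\h^2$ and
\begin{equation}\label{eq:harnack}
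\sup_{I^*}f^2\lesssim\frac1{\PP(I^*)}\int_{I^*}f^2d\PP+e_I^2\qquad\text{whenever }\PP(I^*)>0 .
\end{equation}

In case (a), take $e_I=e_I(|f|)$ and use Lemma~\ref{lem:sobolev}(i) and (ii). The best approximant $q$ of $|f|$ is affine, and $q+e_I\ge|f|\ge0$ on $9I$. For a nonnegative affine function on $9I$, the maximum over $3I$ is at most twice the minimum over $3I$. Hence
\[
\sup_{3I}|f|\le2\inf_{3I}|f|+4e_I ,
\]
which implies \eqref{eq:harnack} for every measure $\PP$.

In case (c), take $e_I=e_I(f)$, with best approximant $q$. By Markov's inequality for polynomials, $|q|\ge\frac12\sup_{I^*}|q|$ on a subcube of $I^*$ of side $\asymp\ell_I$. By doubling, this subcube has mass $\gtrsim\PP(I^*)$. So \eqref{eq:harnack} holds for $q$ without the last term, and it follows for $f$.

{\it The weights.} Let $\Psi_p(\lambda)\le C_1\eta$ and $w=w_\lambda$. If no cube is active, then $\lambda\ge1$, $w=0$, and (W) is immediate. Otherwise, the inactive children of active cubes partition $\X$, and such a child of $I$ has target mass at most $2^a\lambda\ell_I^{-a}$. By \eqref{eq:harnack},
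\[
\|f\|_\QQ^2\lesssim\lambda\sum_{I\text{ active}}\ell_I^{-a}\sup_{I^*}f^2
\lesssim\lambda\sum_{I\text{ active}}\Big(t_I\int_{I^*}f^2d\pi+\ell_I^{-a}e_I^2\Big)\lesssim\lambda\big(\|f\|_{w\pi}^2+\|f\|_\h^2\big).
\]
Keeping one term of the first sum shows that $\lev_{w\pi}\lesssim\ell_I^a$ on $I^*$, for each active $I$.

Fix $x$ with $w(x)>0$. In the next two displays, sums are over the active cubes with $x\in I^*$. There are boundedly many of each size, and we let $\ell_0$ be the smallest side among them. Since $t_I\lesssim1$,
\[
w(x)\lev_{w\pi}(x)\lesssim\sum t_I\ell_I^a\lesssim1 .
\]
By H\"older's inequality,
\[
w(x)^{p+1}\lev_{w\pi}(x)\lesssim\ell_0^a\Big(\sum t_I^{p+1}(\ell_I/\ell_0)^a\Big)\Big(\sum(\ell_0/\ell_I)^{a/p}\Big)^p\lesssim\sum t_I^{p+1}\ell_I^a .
\]
As $t_I\ell_I^a\pi(I^*)=1$, integration gives $\int w^{p+1}\lev_{w\pi}d\pi\lesssim\Psi_p(\lambda)\lesssim\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}

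Here $\X=[0,1]$ and $a=2s-1$. Intervals are closed and have positive length unless stated otherwise. For a finite measure $\mu$ and an interval $J$, put
\[
\mathcal E_\mu(f;J)=\int_J\{f^2+(f^{(s)})^2\}\,dx+\int_Jf^2d\mu,\qquad
\Lambda_\mu(J)=\sup\Big\{\int_Jf^2d\QQ:\|f\|_\h^2+\|f\|_\mu^2\le1\Big\}.
\]
By Rolle's theorem, if $g\in\h$ has $s$ zeros in $J$, counted with multiplicity, then
\begin{equation}\label{eq:rolle}
\sup_J|g^{(l)}|\le|J|^{a/2-l}\|g^{(s)}\|_{L^2(J)},\qquad0\le l<s .
\end{equation}

{\it Step 1: a partition adapted to $\mu$.} Call $J$ \emph{pinned} by $\mu$ if
\[
\int_Jq^2d\mu\ge|J|^{-a}\sup_Jq^2\qquad\text{for all polynomials $q$ of degree less than $s$.}
\]
Taking $q=1$ shows that the lengths of pinned intervals are bounded below, and that there are none if $\mu(\X)<1$. Limits of pinned intervals are pinned, by Fatou's lemma.

Starting from $x_0=0$, let $x_j$ be the smallest $x$ such that $[x_{j-1},x]$ contains a pinned interval. If there is no such $x$, set $x_j=1$. Stop on reaching $1$. We call the $x_j$ the \emph{knots} of $\mu$, and the intervals $[x_{j-1},x_j]$ its \emph{cells}. Every cell, except possibly the last, contains a pinned interval. Conversely, every pinned interval $[u,v]$ has a knot in $(u,v]$. For a cell $J$, let $J^+$ be its union with the adjacent cells.

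{\it Step 2: localization.} Let $J'$ be pinned, and let $q$ be the projection of $f$ in $L^2(\mu|_{J'})$ onto the polynomials of degree less than $s$. Then $f-q$ has at least $s$ zeros in $J'$. Otherwise, its product with some polynomial of degree less than $s$ would be nonnegative, and positive off fewer than $s$ points. This contradicts orthogonality, because $\mu|_{J'}$ cannot be carried by so few points.

Also $\sup_{J'}q^2\le|J'|^a\int_{J'}f^2d\mu$. Apply \eqref{eq:rolle} to $f-q$ and Markov's inequality to $q$. This gives, for $J=J'$,
\begin{equation}\label{eq:jets}
\sup_J|f^{(l)}|^2\lesssim|J|^{a-2l}\,\mathcal E_\mu(f;J),\qquad0\le l<s .
\end{equation}
Since $a-2l>0$, Taylor's formula extends \eqref{eq:jets} to every $J\supset J'$.

Now let $J$ be a cell, and take a smooth $\phi:\X\to[0,1]$ that equals $1$ on $J$ and vanishes off $J^+$. Across an adjacent cell $J'$ that contains a pinned interval, let $\phi$ fall to $0$ with $|\phi^{(l)}|\lesssim|J'|^{-l}$. An adjacent cell that contains none must end at $1$, and there we keep $\phi=1$. Leibniz's rule and \eqref{eq:jets} give
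\begin{equation}\label{eq:cut}
\|\phi f\|_\h^2+\|\phi f\|_\mu^2\lesssim\mathcal E_\mu(f;J^+),\qquad\text{and hence}\qquad
\int_Jf^2d\QQ\lesssim\Lambda_\mu(J)\,\mathcal E_\mu(f;J^+).
\end{equation}
Summing over the cells of $\mu$,
\begin{equation}\label{eq:glue}
\|f\|_\QQ^2\lesssim\max_J\Lambda_\mu(J)\,\big(\|f\|_\h^2+\|f\|_\mu^2\big).
\end{equation}

{\it Step 3: a cell has bounded effective dimension.} Let $\mathcal N(\mu)=\tr\{(\id+\mathcal L_\mu)^{-1}\mathcal L_\mu\}=\int\lev_\mu d\mu$. It is nondecreasing and subadditive in $\mu$. We claim that
\begin{equation}\label{eq:dim}
\mathcal N(\mu|_J)\lesssim1\qquad\text{for every cell }J=[u,v]\text{ of }\mu .
\end{equation}
For $u<v'<v$, the interval $J'=[u,v']$ is not pinned. So some polynomial $q$ of degree $l<s$ has $\sup_{J'}|q|=1$ and $\int_{J'}q^2d\mu<|J'|^{-a}$. Let $\omega_1,\dots,\omega_l$ be its complex roots, and let $z_i$ be the point of $J'$ nearest to $\omega_i$. For $x,x'\in J'$,
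\[
|x-\omega_i|\ge\max\{|x-z_i|,|z_i-\omega_i|\},\qquad|x'-\omega_i|\le|J'|+|z_i-\omega_i| .
\]
Taking $x'$ with $|q(x')|=1$, we obtain $|q(x)|\ge\prod_{i\le l}\{|x-z_i|/(2|J'|)\}$.

Add arbitrary points $z_{l+1},\dots,z_s\in J'$. Let $\Pi$ be the orthogonal projection of $\h$ onto the functions that vanish at $z_1,\dots,z_s$, with multiplicity. For such a function $g$ and $x\in J'$, the interpolation error formula and \eqref{eq:rolle} give
\[
|g(x)|\le\sup_{J'}|g^{(l)}|\prod_{i\le l}|x-z_i|\lesssim|J'|^{a/2}\,|q(x)|\,\|g\|_\h .
\]
Thus $\|\Pi k_x\|_\h^2\lesssim|J'|^aq(x)^2$. The range of $\Pi$ has codimension at most $s$, so eigenvalue interlacing gives
\[
\mathcal N(\mu|_{J'})\le s+\int_{J'}\|\Pi k_x\|_\h^2\,d\mu(x)\lesssim1 .
\]
Let $v'\uparrow v$. An atom at $v$ adds at most $1$, which proves \eqref{eq:dim}.

{\it Step 4: the obstruction.} For $t\in2^{\mathbb Z}$, call the cells of $t\pi$ the \emph{$t$-cells}. Call a $t$-cell \emph{bad} if $\Lambda_{t\pi}(J)>\lambda$, and let $N_t$ be the number of bad $t$-cells. We use the following fact:
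\begin{equation}\label{eq:six}
\text{if $J$ is a $t$-cell and $t'\le t$, then $J^+$ meets at most six $t'$-cells.}
\end{equation}
Indeed, all but the first and last of these $t'$-cells lie in $J^+$ and contain an interval pinned by $t'\pi$, hence by $t\pi$. Each of them therefore contains a knot of $t\pi$ other than its own left endpoint. These knots are distinct, and $J^+$ contains at most four.

Suppose $\sum_tt^pN_t>16\eta$, and take a finite family of bad cells for which the sum of $t^p$ exceeds $16\eta$. Select a cell $J$ of the highest level $t$, discard every $J'$ with $J'^+\cap J^+\ne\emptyset$, and repeat. By \eqref{eq:six}, each selection removes at most eight cells of each level $t'\le t$, and these contribute at most $16t^p$. So the selected cells $J_j$ have disjoint $J_j^+$, and their levels satisfy $\sum_jt_j^p\ge\eta$.

For each $j$, choose $f$ with $\|f\|_\h^2+t_j\|f\|_\pi^2\le1$ and $\int_{J_j}f^2d\QQ>\lambda$. Put $g_j=c\,\phi f$, with $\phi$ from Step 2. Functions with disjoint supports are orthogonal in the usual inner product of $H^s$, since $s$ is an integer. For a small constant $c$, \eqref{eq:cut} gives (O).

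{\it Step 5: the weights.} Suppose instead that $\sum_tt^pN_t\le16\eta$, so that bad cells have level at most $16$. If $\Lambda_0(\X)\le\lambda$, then (W) holds with $w=0$. Otherwise, $\X$ is itself a bad $t$-cell for all small $t$. Let $B_t$ be the union of the $t$-cells that are at most five steps from a bad $t$-cell, and define
\[
w(x)=\max\{2t:x\in B_t\}\le32 .
\]
Then $w\lev_{w\pi}\le32\kappa^2$. The set $\{w=2t\}$ is covered by at most $11N_t$ of the $t$-cells. If $J$ is one of them and $\mu'$ is the restriction of $w\pi$ to $J\cap\{w=2t\}$, then by \eqref{eq:dim},
\[
\int\lev_{w\pi}d\mu'\le\mathcal N(\mu')\le2\,\mathcal N(t\pi|_J)\lesssim1 .
\]
It follows that $\int w^{p+1}\lev_{w\pi}d\pi\lesssim\sum_tt^pN_t\lesssim\eta$.

It remains to prove the first inequality in (W). For $x\in\X$, let $t$ be the highest level at which $x$ lies in a bad cell, and let $J_x$ be a $2t$-cell containing $x$. Then $J_x$ is not bad. By \eqref{eq:six}, $J_x^+\subset B_t$, so $w\ge2t$ on $J_x^+$. Applying \eqref{eq:cut} with $\mu=2t\pi$ gives
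\[
\int_{J_x}f^2d\QQ\lesssim\lambda\,\mathcal E_{w\pi}(f;J_x^+),\qquad\text{and so}\qquad\Lambda_{w\pi}(J_x)\lesssim\lambda .
\]
Moreover, $J_x$ contains either the point $1$ or an interval pinned by $w\pi$. In both cases it contains a knot of $w\pi$.

Only finitely many intervals $J_x$ occur, because their levels are bounded above and away from zero. Let $J=[u,v]$ be a cell of $w\pi$. For $x\in J$, the interval $J_x$ contains $x$ and a knot of $w\pi$, so it contains $u$ or $v$. Among those containing $u$, take the one that reaches furthest right. Among those containing $v$, take the one that reaches furthest left. These at most two intervals cover $J$, so $\Lambda_{w\pi}(J)\lesssim\lambda$. Now \eqref{eq:glue} with $\mu=w\pi$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:slope}}

Let $\|f\|_\h\le1$, and let $F\in H^{1/2+\gamma}(\RR^d)$ be the derivative of $f$ in the last coordinate. Write frequencies as $\omega=(\omega',\omega_d)$. For a Fourier multiplier $m$, let $F_m$ be the restriction to $u=0$ of the function with Fourier transform $m\widehat F$. Plancherel's theorem and the Cauchy--Schwarz inequality in $\omega_d$ give
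\begin{equation}\label{eq:mult}
\|F_m\|_{L^2(\RR^{d'})}^2\lesssim\sup_{\omega'}\int|m(\omega)|^2(1+|\omega|)^{-1-2\gamma}d\omega_d .
\end{equation}
We have $\partial_uf=F_{m_u}$ with $m_u(\omega)=(e^{iu\omega_d}-1)/(iu\omega_d)$. Let $g=F_{\bar m}$ with $\bar m=\mathbf 1\{|\omega|\le1/r\}$, and let $\delta\le u\le r$.

On $\{|\omega|\le1/r\}$ we have $|m_u-\bar m|\le r|\omega|$. Since $0\le\gamma\le1/2$, this region contributes $O(r^{2\gamma})$ to \eqref{eq:mult}. Elsewhere $|m_u-\bar m|\le\min\{1,2/(\delta|\omega_d|)\}$, which contributes at most
\[
\int\min\Big\{1,\frac2{\delta|\omega_d|}\Big\}^2\max\Big\{|\omega_d|,\frac1r\Big\}^{-1-2\gamma}d\omega_d\lesssim r^{2\gamma}\log\frac{2r}\delta .
\]
Hence $\|\partial_uf-g\|_2^2\lesssim r^{2\gamma}\log(2r/\delta)$. The multiplier of $r\nabla g$ is bounded by $r|\omega|\bar m$, so Poincar\'e's inequality gives $\|g-\Pi_rg\|_2^2\lesssim r^2\|\nabla g\|_2^2\lesssim r^{2\gamma}$. The first claim follows from
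\[
\partial_\Delta f-\Pi_r\partial_\delta f=(\partial_\Delta f-g)+(g-\Pi_rg)+\Pi_r(g-\partial_\delta f).
\]
For the second claim, take $r=1$ and $\delta=\Delta$, in which case $\|g\|_2\lesssim1$ by \eqref{eq:mult}. \qed

\end{document}
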